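# THE GRAPHS SELECTED BY LOG-DETERMINANT OPTIMIZATION FROM ONE AND TWO OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-determinant optimization with Lasso or group Lasso regularization returns a graphical model however small the sample is. We ask which graphs it can return. For the off-diagonal $\ell_1$ penalty we give a complete answer up to taking induced subgraphs. From one observation the graphs that occur are exactly the double-threshold graphs, of which there are only $2^{O(n\log n)}$ on $n$ vertices. From two observations every graph occurs, on an open set of data. No fixed number of observations gives thresholding of the sample covariance matrix this property. For the blockwise $\ell_\infty$ penalty one observation is already enough: every graph, with one dominating vertex added, is the exact block pattern of a solution.

**Key words.** Covariance selection, log-determinant optimization, graphical Lasso, group Lasso regularization, double-threshold graph, universality

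**AMS subject classifications.** 90C25, 62H22, 05C62

## 1. Introduction.

Let $S$ be the sample covariance matrix of $N$ observations of a centered random vector. In regularized covariance selection, the inverse covariance matrix is estimated by the solution of

$$\min_{X\succ0}\ \langle S,X\rangle-\log\det X+\omega\,\varphi(X),\tag{1.1}$$

where $\omega>0$ and $\varphi$ is a sum of norms of groups of entries. Yang, Sun and Toh [12] developed a proximal point algorithm for this class of problems, and they stress that the object of interest is the sparsity pattern of the solution. We study two members of the class:

$$\varphi_1(X)=\sum_{i\ne j}|X_{ij}|,\qquad \varphi_\infty(X)=\sum_{a,b}\|X_{ab}\|_\infty .\tag{1.2}$$

The first gives the graphical Lasso in the form of Yuan and Lin [13]. Its *selected graph* joins $i\neq j$ when $X_{ij}\neq0$. In the second, the variables are partitioned into groups and $X_{ab}$ is the block belonging to groups $a$ and $b$, as in [4] and [12, Section 6.3]. Its *selected block graph* joins $a\ne b$ when $X_{ab}\neq0$.

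**1.1. Some existing results.** Mazumder and Hastie [8] and Witten, Friedman and Simon [11] proved that the selected graph has the same connected components as the thresholded graph $\{ij:|S_{ij}|>\omega\}$. Fattahi and Sojoudi [5] gave conditions under which the two graphs coincide. These results do not exploit the rank of $S$. Closest to our question are the experiments of Bernstein and Outlaw [2], who recorded how often the graph selected from a few observations admits a maximum likelihood estimate. The graph of the maximum likelihood estimate under M-matrix constraints is studied in [7, 9]. We know of no earlier description of the graphs attainable in (1.1) for a fixed $N$.

**1.2. Motivation and contributions.** For $n$ variables the data consist of $nN$ numbers, while a graph carries $\binom n2$ bits. For thresholding this is a real obstruction. Warren's bound on sign patterns [10] leaves only $2^{O(nN\log n)}$ thresholded graphs, and the class is closed under induced subgraphs. So for each $N$, almost every large graph is forbidden even as an induced subgraph. It is natural to ask whether a small sample forbids patterns in (1.1) too.

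A graph is a *double-threshold graph* if there are real vertex weights and an interval such that two vertices are adjacent exactly when the sum of their weights lies in the interval. These graphs can be recognized in linear time [6]. There are $2^{O(n\log n)}$ of them, since neighborhoods are intervals in the order of the weights. We prove the following.

- With $\varphi_1$ and $N=1$, the induced subgraphs of selected graphs are exactly the double-threshold graphs (Theorem 3.4).
- With $\varphi_1$ and any $N\ge2$, every graph is an induced subgraph of a selected graph (Theorem 4.3).
- With $\varphi_\infty$ and $N=1$, every graph with a dominating vertex is itself a selected block graph (Theorem 5.1).

**1.3. Notation.** By scaling we take $\omega=1$ and $S_{ij}=\langle y_i,y_j\rangle$, where $y_i\in\Re^N$ is the data of variable $i$. For $\varphi_1$ we assume $y_i\ne0$. Inequalities between vectors or matrices, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, are entrywise. We write $\mathbf 1$ for the vector of ones, $e_i$ for a unit vector, $\circ$ for the entrywise product, and $t_+=\max(t,0)$.

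**1.4. Organization.** Section 2 reviews the optimality conditions. Sections 3 and 4 treat $\varphi_1$ with one and two observations. Section 5 treats $\varphi_\infty$, and Section 6 contains concluding remarks.

## 2. The optimality conditions.

Each penalty in (1.2) is the support function of a compact convex set $\mathcal U$ of symmetric matrices. For $\varphi_1$ it is given by $U_{ii}=0$ and $|U_{ij}|\le1$. For $\varphi_\infty$ it is given by $\|U_{ab}\|_1\le1$. Call a symmetric matrix $T$ *admissible* if $T+\mathcal U$ contains a positive definite matrix. Our sample covariance matrices are admissible. The following duality is standard; see [1, 4, 12].

PROPOSITION 2.1. *For admissible $T$, problem (1.1) with $S=T$ has a unique solution $X(T)$, and $Z(T)=X(T)^{-1}$ is the unique maximizer of $\log\det$ over $T+\mathcal U$. A matrix $X\succ0$ equals $X(T)$ if and only if $U=X^{-1}-T$ lies in $\mathcal U$ and $\langle U,X\rangle=\varphi(X)$.*

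For $\varphi_1$, the last equation says that $U_{ij}=\operatorname{sgn}X_{ij}$ on every edge. For $\varphi_\infty$, it says that $\|U_{ab}\|_1=1$ if $X_{ab}\ne0$, and that within the block $X_{ij}=\operatorname{sgn}(U_{ij})\|X_{ab}\|_\infty$ wherever $U_{ij}\neq0$.

By compactness and uniqueness, $Z(T)$ is continuous in $T$. For $\varphi_1$, we say that $X(T)$ *robustly induces* a graph $G$ on a set of variables if $X_{ij}\ne0$ on the edges of $G$ and $|U_{ij}|<1$ on its nonedges. This property survives small changes of $T$.

LEMMA 2.2. *Let $T$ depend on $\delta\downarrow0$. Write $Z(T)=D+E$, where $D$ is the diagonal part (the block diagonal part for $\varphi_\infty$). Suppose that $D$ has a positive definite limit, and that $D+E'\in T+\mathcal U$ for some $E'=O(\delta)$ with zero (block) diagonal. Then $E=O(\delta)$ and*

$$DX(T)D=D-E+ED^{-1}E+O(\delta^3).\tag{2.1}$$

*Proof.* On matrices $F$ with zero (block) diagonal, $\log\det(D+F)$ is concave and has a nondegenerate maximum at $F=0$. Its value at $E$ is at least its value at $E'$, so $E=O(\delta)$. The Neumann series gives (2.1). □

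## 3. One observation.

In this section and the next, $\varphi=\varphi_1$.

**3.1. A weighted model.** Given $g\in\Re^n$ and masses $m_a>0$, put $M=\operatorname{diag}(m)$ and $R_{ab}=g_a+g_b$. Consider

$$\max\big\{\Theta(K):=\log\det(I+M^{1/2}KM^{1/2})-\operatorname{tr}(MK)\ :\ K=K^\top\ge R\big\}.\tag{3.1}$$

This problem is feasible, and $\Theta$ is strictly concave with compact superlevel sets. Its unique solution is characterized by

$$Z:=M^{-1}+K\succ0,\quad Z^{-1}=M-MBM,\quad B\ge0,\quad K\ge R,\quad B\circ(K-R)=0.\tag{3.2}$$

Multiplying out $ZZ^{-1}=I$ gives

$$K=ZMB=B+KMB.\tag{3.3}$$

The *graph of the model* joins $a\neq b$ when $B_{ab}>0$.

LEMMA 3.1. *Every graph selected from one observation, and every path, is the graph of a weighted model.*

*Proof.* Suppose that $Z\succ0$, that $Z^{-1}$ has nonpositive off-diagonal entries, and that

$$Z_{ab}\ge p_ap_b(g_a+g_b)\quad\text{for some }p>0.\tag{3.4}$$

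Suppose also that (3.4) is strict on the diagonal and is an equality on the edges of $Z^{-1}$. After a diagonal scaling we may take $p=\mathbf 1$. Then

$$m_a=\max\{(Z^{-1})_{aa},\ 1/(Z_{aa}-2g_a)\},\qquad K=Z-M^{-1}$$

satisfy (3.2), and the graph of the model is that of $Z^{-1}$.

For one observation, sign changes allow us to assume $y_i>0$. Since $Z=Z(S)$ is positive definite with diagonal $y_i^2$, we have $Z_{ij}<y_iy_j$ for $i\ne j$. Hence $X_{ij}\le0$ by Proposition 2.1. Moreover $Z_{ij}\geq y_iy_j-1$, with equality on edges. This is (3.4) with $p_i=(y_i+1)/\sqrt2$ and $g_i=(y_i-1)/(y_i+1)$.

For the path on $1,\dots,n$, let $\kappa=\pi/(8n)$ and $Z_{ab}=(\cos\kappa)^{|a-b|}$. The inverse is tridiagonal with negative entries next to the diagonal. Put

$$\theta_a=(-1)^aa\kappa,\qquad p_a=\cos\theta_a+\sin\theta_a,\qquad g_a=\frac{\cos\theta_a-\sin\theta_a}{2p_a}.$$

Then $p_ap_b(g_a+g_b)=\cos(\theta_a+\theta_b)=\cos d\kappa$, where $d=|a-b|$ if $a-b$ is odd and $d=a+b$ otherwise. Since $\cos d\kappa\le(\cos\kappa)^d$, all the requirements on (3.4) hold. □

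**3.2. The selection kernel.** Fix a weighted model and let $\gamma=\|g\|_\infty$. For $s,t\in\Re$ define

$$\beta(s)=\arg\min_{\beta\ge0}\big\{\tfrac12\beta^\top Z\beta-(g+s\mathbf 1)^\top\beta\big\},\qquad k(s)=Z\beta(s),$$

$$H(s,t)=\beta(s)^\top k(t)-s-t .$$

The vector $\beta(s)\ge 0$ is characterized by $k(s)\ge g+s\mathbf 1$, with equality on the support of $\beta(s)$. It vanishes for $s\le-\gamma$. The function $H$ is continuous and symmetric.

LEMMA 3.2. *The function $H$ is convex in each variable, and*

$$H(g_a,t)=\big(k_a(t)-g_a-t\big)-\beta_a(t)/m_a,\qquad H(g_a,g_b)=K_{ab}-R_{ab}-B_{ab}.\tag{3.5}$$

*In particular, $a\ne b$ are adjacent if and only if $H(g_a,g_b)<0$.*

*Proof.* We use the least element property of Cottle and Veinott [3], and recall its proof. Let $k\ge g+s\mathbf 1$ satisfy $Z^{-1}k\ge0$, and put $d=(k(s)-k)_+$. Wherever $d_a>0$ we have $\beta_a(s)=0$. Since $Z^{-1}$ has nonpositive off-diagonal entries,

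$$0\ge d^\top Z^{-1}(k(s)-k)\ge d^\top Z^{-1}d .$$

Thus $d=0$, that is, $k(s)\le k$. Taking for $k$ a convex combination of $k(s_1)$ and $k(s_2)$ shows that each component of $k(\cdot)$ is convex. As $\beta(s)\geq0$, the function $H(s,\cdot)$ is convex.

By (3.2) and (3.3), $\beta(g_a)=MBe_a$ and $k(g_a)=Ke_a=Ze_a-e_a/m_a$. Substitution in $H(g_a,t)=k(g_a)^\top\beta(t)-g_a-t$ gives (3.5). □

LEMMA 3.3. *There is an increasing homeomorphism $w$ of $\Re$ such that, for $s,t\in[-\gamma,\gamma]$,*

$$H(s,t)<0\iff w(s)+w(t)\in(0,1),\qquad H(s,t)>0\iff w(s)+w(t)\notin[0,1].$$

*Proof.* Let $\tilde H(s,t)=\max\{H(s,t),\,s+t-2\gamma-2\}$. This function is symmetric and separately convex, and it has the sign of $H$ on $[-\gamma,\gamma]^2$. Put $\Omega=\{\tilde H<0\}$.

Every section $\{t:(s,t)\in\Omega\}$ is nonempty. It contains $1-s$ if $|s|\ge\gamma+1$ or $\beta(s)=0$. Otherwise, by (3.5), it contains any $g_a$ with $\beta_a(s)>0$. Also $\tilde H(s,t)\to\infty$ as $|t|\to\infty$. By convexity, the section is a bounded interval $(L(s),U(s))$, whose endpoints are the only zeros of $\tilde H(s,\cdot)$.

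Suppose that $(s,t),(s',t')\in\Omega$ with $s<s'$ and $t<t'$. The part of $\Omega$ over $(-\infty,s]$ is connected, because $\Omega$ is open and its sections are nonempty intervals. This part contains $(s,t)$ and points of arbitrarily large height. It therefore contains a point $(s'',t')$ with $s''\le s$, and convexity in the first variable gives $(s,t')\in\Omega$. By symmetry, $(s',t)\in\Omega$ as well. It follows that $L$ and $U$ are nonincreasing.

Both are involutions. Indeed, if $t=L(s)$, then $s\in\{L(t),U(t)\}$ by symmetry. If $s=U(t)$, then $(s',t)\in\Omega$ for $s'$ slightly less than $s$. This gives $L(s')<L(s)$, which is impossible. Hence $L(L(s))=s$. If $t=U(s)$, then $s=L(t)$ would give $t=L(s)$, so $s=U(t)$.

Thus $L<U$ are decreasing homeomorphisms, with fixed points $l<u$. The increasing homeomorphism $\psi=U\circ L$ satisfies $\psi(s)>s$ and $\psi(L(u))=u$. Let $w$ map $[l,u]$ affinely onto $[0,\frac12]$. Extend it to $[L(u),u]$ by $w\circ L=-w$, and then to $\Re$ by $w\circ\psi=w+1$. Since $L\circ\psi=\psi^{-1}\circ L$, we obtain $w\circ L=-w$ and $w\circ U=1-w$ everywhere. This proves the lemma. □

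**3.3. The characterization.**

THEOREM 3.4. *A graph is an induced subgraph of a graph selected by $\varphi_1$ from one observation if and only if it is a double-threshold graph.*

*Proof.* Necessity follows from Lemmas 3.1–3.3, with weights $w(g_a)$.

Conversely, let $G$ be a double-threshold graph. After enlarging the interval slightly and rescaling, its weights satisfy $v_i+v_j\in(0,1)$ on edges and $v_i+v_j\notin[0,1]$ on nonedges.

*Step 1: placing $G$ in a kernel.* Take a weighted model whose graph is the path on $n$ vertices. The path has an induced matching with $\lfloor n/3\rfloor$ edges. Choose one endpoint of each. No three chosen vertices have weights $w(g_a)$ in an interval of length less than $1$, since the partner of the middle one would then be adjacent to one of the other two. Hence $\max_a|w(g_a)|\to\infty$ as $n\to\infty$.

A vertex of weight $v$ has a neighbor of weight in $(-v,1-v)$, so the weights become large in both directions. For large $n$, therefore, all the points $s_i=w^{-1}(v_i)$ lie in $[-\gamma,\gamma]$. Then $H(s_i,s_j)$ is negative on the edges of $G$ and positive on its nonedges.

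*Step 2: inserting the vertices.* Add to the model new indices $i$ with $g_i=s_i$ and mass $\delta$. Denote the new objective by $\Theta_\delta$, the new solution by $(K^\delta,B^\delta)$, and the set of old indices by $o$. Let $\hat K$ be any fixed feasible extension of $K$. Fischer's determinant inequality and $\log\det(I+A)\le\operatorname{tr}A$ give

$$\Theta(K^\delta_{oo})\ge\Theta_\delta(K^\delta)\ge\Theta_\delta(\hat K)\to\Theta(K).$$

Hence $K^\delta_{oo}\to K$.

In any weighted model $Z\ge0$, since $Z^{-1}$ is an M-matrix. So (3.3) gives $0\le B\le K$, and complementarity gives $B\le R_+$. Thus $B^\delta$ is bounded. Applying (3.3) first to the old-new block and then to the new-new block shows that $K^\delta$ is bounded too.

Let $(K^0,B^0)$ be a limit point. For a new index $i$, the vector $\beta=MB^0_{oi}\ge0$ satisfies $Z\beta=K^0_{oi}\ge g+s_i\mathbf 1$, with equality on its support. So $\beta=\beta(s_i)$, and (3.3) yields

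$$K^0_{ij}-R_{ij}-B^0_{ij}=H(s_i,s_j).$$

For small $\delta$ we therefore have a weighted model with $B_{ij}>0$ on the edges of $G$ and $K_{ij}>R_{ij}$ on its nonedges. Call it $(g,m)$ again.

*Step 3: passing to data.* For each index $a$, take $n_a=\lceil m_a/\varepsilon\rceil$ variables with observed value $y_a=1+\varepsilon g_a$. By uniqueness, the entry of $Z(S)$ between two distinct variables in classes $a,b$ has a common value $\varepsilon K'_{ab}$. The upper bounds on these entries follow from positive definiteness. The lower bounds read $K'\ge R+\varepsilon gg^\top$. With $c_a=y_a^2-\varepsilon K'_{aa}$, the dual objective is, up to a constant,

$$\log\det\Big(\operatorname{diag}(c)+\big(\varepsilon\sqrt{n_an_b}\,K'_{ab}\big)_{a,b}\Big)+\sum_a(n_a-1)\log\big(1-\varepsilon K'_{aa}/y_a^2\big).$$

These concave functions converge to $\Theta$ in $C^1$ near $K$, so their constrained maximizers converge to $K$. On nonedges of $G$ the constraint is eventually slack. On edges the partial derivative, which is a positive multiple of the corresponding entry of $X(S)$, is eventually negative. One variable from each new class therefore induces $G$. □

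## 4. Two observations.

The construction has three stages. We encode the graph by positive parts of cubic polynomials. We then realize this encoding with an indefinite data matrix of rank at most four. Finally we obtain that matrix from a genuine sample of size two, by conditioning on two variables.

**4.1. Encoding by cubics.** Fix a graph $G$ on $\{1,\dots,n\}$ with $n\ge2$.

LEMMA 4.1. *There are distinct $t_1,\dots,t_n\in(0,\frac14)$, finitely many cubics $f_k(t)=-t^3+\sigma_kt^2-g_kt+h_k$ with $g_k>0$ and distinct $\sigma_k\in(0,1)$, and weights $m_k>0$, such that*

$$i+j-\sum_km_kf_k(t_i)_+f_k(t_j)_+\tag{4.1}$$

*is positive on the edges of $G$ and negative on its nonedges.*

*Proof.* For $i<j$, let $A_{ij}=i+j-\frac14$ on edges and $A_{ij}=i+j+\frac14$ on nonedges. These numbers are positive and increase with $j$. Hence $A_{ij}=\sum_{i<b\le j}d_{ib}$ with all $d_{ib}>0$.

Let $t_i=\lambda^{-2i}$, and for $a<b$ put

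$$\phi_{ab}(t)=(1-\lambda^{2a-1}t)(1-\lambda^{2a+1}t)(1-\lambda^{2b-1}t).$$

As $\lambda\to\infty$, we have $\phi_{ab}(t_a)\to+\infty$ and $\phi_{ab}(t_i)\to1$ for $i\ge b$. For all other $i$ we have $\phi_{ab}(t_i)<0$. Therefore

$$\sum_{a<b}\frac{d_{ab}}{\phi_{ab}(t_a)}\,\phi_{ab}(t_i)_+\phi_{ab}(t_j)_+\to A_{ij}\qquad(i<j).$$

Fix a large $\lambda$ and scale each $\phi_{ab}$ to have leading coefficient $-1$. The roots are positive, so $g_k>0$. The root sums $\sigma_k=\lambda^{1-2a}+\lambda^{-1-2a}+\lambda^{1-2b}$ are distinct and less than $1$. □

**4.2. An indefinite data matrix.** For points $p=(x;v)\in\Re^2\times\Re^2$ define

$$Q(p,p')=\langle x,v'\rangle+\langle v,x'\rangle,\qquad\text{and let}\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

A *leaf* of type $1$ is a point $(\beta,0;1,\mu)$, and a leaf of type $2$ is a point $(0,\beta;\mu,1)$, where $|\beta-\frac8{25}|<\frac1{100}$ and $|\mu-1|<\frac1{100}$. Any two leaves, equal or not, satisfy $0<Q(\ell,\ell')<1$.

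LEMMA 4.2. *There are a finite set $V\supset\{1,\dots,n\}$ and points $p_a=(x_a;v_a)>0$, $a\in V$, with the following properties.*

(a) *$\|v_a-\frac12Jx_a\|_\infty<1$.*

(b) *For each $a\in V$ and $j\in\{1,2\}$ there is a leaf $\ell_{aj}$ of type $j$ with $Q(\ell_{aj},p_a)=1$ and $0<Q(\ell_{aj},p_{a'})<1$ for all $a'\ne a$.*

(c) *The matrix $T=(Q(p_a,p_{a'}))$ is admissible, and $X(T)$ robustly induces $G$ on $\{1,\dots,n\}$. Moreover $X(T)\mathbf x>0$, where $\mathbf x$ is the matrix with rows $x_a^\top$.*

*Proof.* We choose three parameters in order: $\varepsilon$ small, then $\Lambda$ large, then $\delta$ small.

*Step 1: the points.* Parametrize points by $(\tau,b,c,\alpha)$ through

$$x=\tfrac25(1-\varepsilon b)(1,1)+\tau(1,-1),\qquad v=\tfrac58(1+\varepsilon b+2\varepsilon^2\alpha)(1,1)+\tfrac12\varepsilon^2c\,(1,-1).$$

Direct calculation gives

$$Q(p,p')=1+\varepsilon^2\big[\tau c'+\tau'c-bb'+\alpha(1-\varepsilon b')+\alpha'(1-\varepsilon b)\big].\tag{4.2}$$

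Put $\nu_k=2-\sigma_k\in(1,2)$ and $\tau_k=\nu_k/10$. Take one point for each vertex $i$ and one for each cubic $k$, with parameters

$$p_i:\ \big(\delta t_i,\ \delta t_i^2,\ \delta(2t_i^2-t_i^3),\ \delta^2\Lambda i\big),\qquad p_k:\ \big(\tau_k,\ \nu_k\tau_k,\ -g_k\tau_k,\ \delta h_k\tau_k\big).$$

Since $0<\tau<\frac15$, these points are positive and satisfy (a) for small $\varepsilon$. By (4.2),

$$\begin{aligned}
Q(p_i,p_k)-1&=\varepsilon^2\delta\,\tau_kf_k(t_i)+O(\delta^2),\\
Q(p_i,p_j)-1&=\varepsilon^2\delta^2\big(\Lambda(i+j)+C_{ij}\big)+O(\delta^3),\\
Q(p_k,p_{k'})-1&=-\varepsilon^2\tau_k\tau_{k'}(g_k+g_{k'}+\nu_k\nu_{k'})+O(\delta),
\end{aligned}\tag{4.3}$$

where $C_{ij}$ depends only on $t_i$ and $t_j$.

*Step 2: the leaves.* For a point $p=(x;v)$ and $j=1,2$, let

$$\zeta_j=x_{3-j}/v_j,\qquad \xi_j=(1-x_1-x_2)/v_j .$$

A leaf $\ell$ of type $j$ satisfies

$$Q(\ell,p)-1=v_j\big(\beta+(\mu-1)\zeta_j-\xi_j\big).$$

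Positivity of $Q(\ell,p)$ is automatic. So (b) asks for a line in the $(\zeta_j,\xi_j)$-plane that passes through a given point and strictly below all the others.

Order the points by $\tau$, and let $\Delta$ denote differences between consecutive points. As $\delta\to0$, the slopes $\Delta b/\Delta\tau$ tend to a strictly increasing sequence. It consists of the sums of consecutive $t_i$, then $\min_k\nu_k$, and then the sums of consecutive $\nu_k$. The slopes $\Delta c/\Delta\tau$ and $\Delta\alpha/\Delta\tau$ have finite limits too. None of these limits depends on $\varepsilon$ or $\Lambda$.

In $C^1$ on bounded sets of parameters,

$$\zeta_j=\tfrac{16}{25}\mp\tfrac85\tau+O(\varepsilon),\qquad \xi_j=\tfrac8{25}+\tfrac{24}{25}\varepsilon b+O(\varepsilon^2).$$

Hence $\Delta\xi_j/\Delta\zeta_j=\mp\frac35\varepsilon\,\Delta b/\Delta\tau+O(\varepsilon^2)$. We can therefore fix $\varepsilon$ so that, for every $\Lambda$ and all sufficiently small $\delta$, the points $(\zeta_j,\xi_j)$ are the vertices of a convex polygonal graph with strictly increasing slopes of size $O(\varepsilon)$. Each vertex has a strictly supporting line with $\mu=1+O(\varepsilon)$ and $\beta=\frac8{25}+O(\varepsilon)$. This gives (b).

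*Step 3: the graph.* Let $D_k^0$ be the value of $Q(p_k,p_k)$ at $\delta=0$. Repeat the point $p_k$ exactly

$$n_k=\big\lceil\Lambda m_kD_k^0/(\varepsilon^2\tau_k^2)\big\rceil$$

times, and form $T$. By (4.3), the off-diagonal entries $E'_{aa'}=(T_{aa'}-1)_+$ are feasible and of size $O(\delta)$. So $T$ is admissible and Lemma 2.2 applies. In particular $X(T)$ tends to a positive diagonal matrix, which gives $X(T)\mathbf x>0$ for small $\delta$.

The upper bounds on $E$ are inactive. Thus for $a\ne a'$ the numbers $E_{aa'}-(T_{aa'}-1)$ and $-X_{aa'}$ are nonnegative, and one of them vanishes. By (2.1),

$$E_{aa'}=\max\big\{T_{aa'}-1,\ (ED^{-1}E)_{aa'}+O(\delta^3)\big\}.$$

We have $X_{aa'}<0$ if the first term is the larger, and the constraint is slack if the second is the larger.

This first gives $E_{ik}=\varepsilon^2\delta\tau_kf_k(t_i)_++O(\delta^2)$ and $E_{ij}=O(\delta^2)$. Substituting back, we obtain

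$$\lim_{\delta\to0}\frac{T_{ij}-1-(ED^{-1}E)_{ij}}{\varepsilon^2\delta^2}=\Lambda\Big(i+j-\sum_km_kf_k(t_i)_+f_k(t_j)_+\Big)+O(1),$$

where the last term is bounded independently of $\Lambda$. Choose $\Lambda$ so large that this has the sign of (4.1), and then choose $\delta$. This gives (c).

*Step 4: separating the copies.* The numbers $(\zeta_1,\xi_1,\zeta_2,\xi_2)$ are local coordinates. Indeed, $1-x_1-x_2=(1+\zeta_1/\xi_1+\zeta_2/\xi_2)^{-1}$, from which $v$ and $x$ are recovered. In each of the two planes, take a short convex parabolic arc tangent to the supporting line at $p_k$. Move the copies of $p_k$ to distinct points of these arcs, and use the tangent lines as their leaves. If the arcs are short enough, (b) holds for all points, and the open conditions (a) and (c) persist. □

**4.3. Universality.**

THEOREM 4.3. *Let $G$ be any graph and let $N\ge2$. For a suitable number of variables, there is a nonempty open set of samples of size $N$ for which the graph selected by $\varphi_1$ contains $G$ as an induced subgraph.*

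*Proof.* It suffices to induce $G$ robustly with $N=2$, since we may append zero observations and then perturb the data.

*The core.* Take the points of Lemma 4.2. For large $\rho$ put

$$y(p)=\rho x+\rho^{-1}\big(v+\tfrac12Jx\big)\in\Re^2,\qquad\Sigma=\rho^2I+J .$$

Then

$$\begin{aligned}
\langle y(p),\rho e_j\rangle-(\Sigma x)_j&=(v-\tfrac12Jx)_j,\\
\langle y(p),y(p')\rangle-x^\top\Sigma x'&=Q(p,p')+O(\rho^{-2}).
\end{aligned}\tag{4.4}$$

The core consists of two variables $o_1,o_2$ with data $\rho e_1,\rho e_2$, and the variables $a\in V$ with data $y(p_a)$. Let $T^\rho$ be the matrix on $V$ given by the second left-hand side in (4.4), and let $W=Z(T^\rho)$. For large $\rho$, property (c) holds for $T^\rho$. Define

$$Z_0=\begin{pmatrix}\Sigma&\Sigma\mathbf x^\top\\ \mathbf x\Sigma&\mathbf x\Sigma\mathbf x^\top+W\end{pmatrix},\qquad
Z_0^{-1}=\begin{pmatrix}\Sigma^{-1}+\mathbf x^\top W^{-1}\mathbf x&-\mathbf x^\top W^{-1}\\-W^{-1}\mathbf x&W^{-1}\end{pmatrix}.$$

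We check the conditions of Proposition 2.1.

- On $V\times V$ we have $Z_0-S=W-T^\rho$, so they hold there.
- On $\{o_1,o_2\}$ we have $Z_0-S=J$. The off-diagonal entry of $Z_0^{-1}$ is positive for large $\rho$, because $\mathbf x>0$, $X(T)\mathbf x>0$ and $\Sigma^{-1}\to0$. So they hold there too.
- At the pairs $(a,o_j)$ the constraint is slack, by (a) and (4.4), but the entry of $Z_0^{-1}$ is negative.

We now add variables that cancel these negative entries.

*The added variables.* Fix $(a,j)$, and let $(\beta,\mu)$ be the parameters of $\ell_{aj}$. For $\eta\ge0$ put $u=\beta e_{o_j}+\eta e_a$. Define $y\in\Re^2$ by

$$\langle y,y_c\rangle-(Z_0u)_c=1\qquad\text{for }c\in\{o_j,a\}.\tag{4.5}$$

The vectors $y_{o_j}$ and $y_a$ are linearly independent because $x_a>0$. So $y$ is well defined and continuous in $\eta$.

By (4.4) and (b), the solution at $\eta=0$ is $y(\ell)$, where $\ell$ is the leaf of type $j$ with parameters $(\beta,\mu+O(\rho^{-2}))$. At $\eta=0$ and for large $\rho$, the following strict inequalities therefore hold.

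1. For every other core variable $c$, the left side of (4.5) lies in $(0,1)$. For $c=o_{3-j}$ it equals $\mu-\beta/2+O(\rho^{-2})$. For $c\in V\setminus\{a\}$ this follows from (b).
2. For any two of the pairs $(y,u)$ and $(y',u')$ so constructed, equal or not,
$$\langle y,y'\rangle-u^\top Z_0u'=Q(\ell,\ell')+O(\rho^{-2})\in(0,1).$$
In particular $d(\eta):=\|y\|^2-u^\top Z_0u>0$.

Fix such a $\rho$. Both statements persist when all the $\eta$'s are small. For a large integer $r$, the intermediate value theorem gives $\eta=\eta_{aj}>0$ with

$$r\beta\eta/d(\eta)=(W^{-1}\mathbf x)_{aj},\tag{4.6}$$

and $\eta_{aj}\to0$ as $r\to\infty$. For each $(a,j)$, add $r$ variables with data $y$.

*Verification.* Let $Z$ be the covariance matrix of the following Gaussian vector. Its core has covariance $Z_0$. Each added variable is $u^\top(\text{core})$ plus independent noise of variance $d$. Then $Z$ and $S$ have the same diagonal, and $Z-S\in\mathcal U$ by (4.5) and statements 1 and 2.

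In $X=Z^{-1}$, the off-diagonal entries of an added variable are given by $-u/d$ on the core and vanish elsewhere. They are negative at $o_j$ and $a$, where $Z-S=-1$ by (4.5). The core block of $X$ is

$$Z_0^{-1}+r\sum_{a,j}uu^\top/d .$$

By (4.6), its entries at $(a,o_j)$ vanish. Its other off-diagonal entries are those of $Z_0^{-1}$. Thus $X=X(S)$ by Proposition 2.1.

On $V$, the off-diagonal entries of $X$ are those of $W^{-1}$, and $Z-S=W-T^\rho$. Hence $X(S)$ robustly induces $G$. □

## 5. One observation with group regularization.

We now take $\varphi=\varphi_\infty$. The part of the observation in group $a$ is denoted by $y_a$, so that $S_{ab}=y_ay_b^\top$.

THEOREM 5.1. *Let $G$ be any graph on $\{1,\dots,n\}$. There is a single observation, partitioned into groups $0,1,\dots,n$ of equal size, whose selected block graph is $G$ together with the vertex $0$ joined to all the others.*

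*Proof.* *Step 1: the data.* Let $q=n+2$. To a probability vector $\pi\in\Re^q$ associate $\phi_\pi\in\Re^q$, given by

$$\phi_\pi(i)=\sum_j\pi_j\min(1,i/j).$$

Let $\phi_*$ correspond to the uniform vector. The matrix $(\min(i,j))$ is invertible, so the vectors $\phi_\pi-\phi_*$ fill a neighborhood of $0$ in $\{v:v(q)=0\}$.

In the $n$-dimensional space $\{v:v(q)=0,\ \mathbf 1^\top v=0\}$, choose $v_1,\dots,v_n$ with $\langle v_a,v_b\rangle$ negative on the edges of $G$ and positive on its nonedges. A Gram matrix close to the identity provides such vectors. We may take them rational and small, so that $\phi_a:=\phi_*+v_a=\phi_{\pi^a}$ for rational probability vectors $\pi^a$. All the $\phi_a$ have the same mean $\bar\phi$. Expanding the inner product gives numbers $\alpha_a$ with

$$4+\tfrac1q\langle\mathbf 1+\phi_a,\mathbf 1+\phi_b\rangle=\alpha_a+\alpha_b+\tfrac1q\langle v_a,v_b\rangle.\tag{5.1}$$

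Let $d$ be a common multiple of $q$ and the denominators of the $\pi^a$. Let $t^0_1,\dots,t^0_d$ take the values $1,\dots,q$ equally often. For $a\geq1$, let $t^a_1,\dots,t^a_d$ take the value $1/j$ with frequency $\pi^a_j$.

Each group has coordinates $0,\dots,d$. Put $y_{a,i}=\sqrt\delta\,t^a_i/d$ for $i\ge1$. Choose $y_{a,0}$ so that the sums $s_a=\mathbf 1^\top y_a$ are

$$s_0=1+(3+\bar\phi)\delta,\qquad s_a=1+\alpha_a\delta^2\quad(a\ge1).$$

For small $\delta>0$ all coordinates are positive.

At $\delta=0$, Proposition 2.1 shows that $Z(S)$ is block diagonal with blocks $\operatorname{diag}(w)$, where $w=(1,\frac1d,\dots,\frac1d)$. Write $Z(S)=D+E$, so that $D_a\to\operatorname{diag}(w)$ as $\delta\to0$. The blocks

$$E'_{ab}=\big(1-1/(s_as_b)\big)_+\,y_ay_b^\top$$

are feasible and of size $O(\delta)$. Hence Lemma 2.2 applies.

*Step 2: the blocks $(0,a)$.* Let $z$ be a limit point of $E_{0a}/\delta$, and put

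$$\theta_{ij}=\lim_{\delta\to0} y_{0,i}y_{a,j}/\delta,\qquad \chi=\max_{i,j}|z_{ij}|/(w_iw_j).$$

Thus $\theta_{ij}=t^0_it^a_j/d^2$ for $i,j\ge1$, and $\theta_{ij}=\infty$ otherwise. By (2.1), the entries of $X_{0a}/\delta$ tend to $-z_{ij}/(w_iw_j)$ along the subsequence.

The optimality conditions give $z_{ij}=\chi w_iw_j$ if $z_{ij}<\theta_{ij}$. They would give $z_{ij}=-\chi w_iw_j$ if $z_{ij}>\theta_{ij}$, which is impossible. Hence

$$z_{ij}=\min(\chi w_iw_j,\theta_{ij}).$$

The constraint on this block is

$$s_0s_a-\mathbf 1^\top E_{0a}\mathbf 1+2\,\big\|(E_{0a}-y_0y_a^\top)_+\big\|_1\le1 .$$

It gives $\sum z_{ij}\ge3+\bar\phi>0$. So $X_{0a}\ne0$ for small $\delta$, the constraint is active, and $\sum z_{ij}=3+\bar\phi$.

The sum $\sum\min(\chi w_iw_j,\theta_{ij})$ is strictly increasing in $\chi$, and it equals $3+\bar\phi$ at $\chi=1$. Therefore $\chi=1$, and $E_{0a}/\delta$ converges to $z$. The row sums of $z$ are $2$ in row $0$ and $(1+\phi_a(t_i^0))/d$ in row $i\ge1$. By (5.1),

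$$\mathbf 1^\top E_{a0}D_0^{-1}E_{0b}\mathbf 1=\delta^2\big(\alpha_a+\alpha_b+\tfrac1q\langle v_a,v_b\rangle+o(1)\big).\tag{5.2}$$

*Step 3: the blocks $(a,b)$ with distinct $a,b\ge1$.* Here $E'_{ab}=O(\delta^2)$, and (2.1) gives $X_{ab}=-D_a^{-1}E_{ab}D_b^{-1}+O(\delta^2)$. Optimality of $Z(S)$ gives $\langle X_{ab},E'_{ab}-E_{ab}\rangle\le0$. Hence

$$\|E_{ab}\|^2=O\big(\delta^2\|E_{ab}\|+\delta^4\big),$$

that is, $E_{ab}=O(\delta^2)$.

Every entry of $y_ay_b^\top$ is at least a constant times $\delta$, so $U_{ab}<0$ entrywise. It follows that $X_{ab}=-x\mathbf 1\mathbf 1^\top$ with $x\ge0$. The slack of the constraint is

$$\sigma=\mathbf 1^\top E_{ab}\mathbf 1-(s_as_b-1)\ge0,$$

and $x\sigma=0$. Summing the entries of block $(a,b)$ in (2.1) and using (5.2), we obtain

$$x\,(\mathbf 1^\top D_a\mathbf 1)(\mathbf 1^\top D_b\mathbf 1)-\sigma=-\delta^2\big(\tfrac1q\langle v_a,v_b\rangle+o(1)\big).$$

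For small $\delta$, therefore, $x>0$ exactly when $ab$ is an edge of $G$. □

The extra vertex cannot simply be omitted. If $a$ and $b$ lie in different components of the block graph, then $Z_{ab}=0$, so $\|y_a\|_1\|y_b\|_1\le1$. A component with an edge contains a pair whose product exceeds $1$, since otherwise deleting its off-diagonal blocks from $Z$ would preserve feasibility and increase the determinant. Hence at most one component has an edge.

## 6. Concluding remarks.

For the graphical Lasso with unpenalized diagonal, we determined the attainable induced subgraphs for every sample size. They are the double-threshold graphs for one observation, and all graphs from two observations on. With one observation, the solution is an M-matrix up to sign changes, and this forces the convexity in Lemma 3.2. The solutions constructed in Theorem 4.3 differ from M-matrices in the sign of a single pair of entries. With the blockwise $\ell_\infty$ penalty, the distribution of the values inside the groups already encodes an arbitrary graph in one observation.

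We have not estimated the number of auxiliary variables that the constructions need. We have also not settled the $\ell_1$ penalty that includes the diagonal, the blockwise $\ell_2$ penalty, or the number of observations needed for $\varphi_1$ to select a given graph with no auxiliary variables.
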